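# Algebraic decay of correlations without fine tuning in complex asymmetric networks with large dynamic range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations in neural activity often decay slowly, with no single characteristic time. Chen and Bialek asked whether a constraint on total activity can produce this behavior in a random linear network. For symmetric connections they found that it does so only at one critical interaction strength, and they left the asymmetric problem open. We solve their maximum entropy ensemble for asymmetric connections with complex entries, taking first the network size and then the allowed activity to infinity. For every degree of asymmetry and every supercritical interaction strength, the normalized power spectrum converges weakly to the normalized *cube* of the density of eigenvalues on the stability threshold. The limiting correlation function is explicit, and it oscillates inside a universal envelope $1/(t^2\log t)$. We also obtain the exact asymptotics of the activity and of the response time. The corresponding problem for unrestricted real matrices remains open.

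## I. Introduction

A neuron forgets its input in a fraction of a second, yet correlations in behavior and in neural populations extend over decades of time [2, 3]. In a linear network, such slow dynamics requires eigenvalues of the connection matrix to lie close to the threshold of instability [4]. Random networks have slowly decaying correlations when their interaction strength is set at this threshold [5, 6], and additional feedback variables can drive them there [7, 8].

Chen and Bialek [1] asked whether a global constraint alone could do the same. They studied the least structured ensemble of networks with a given mean-square activity. For symmetric connections and large allowed activity, they found one long time scale throughout the supercritical phase, but a power law only at the critical point. They concluded that the generic emergence of a continuum of slow modes was an open question.

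Without symmetry, the activity depends on the overlaps of nonorthogonal eigenvectors [9], so the ensemble is no longer a simple gas of eigenvalues. Reference [1] regarded this case as analytically intractable and sampled small real matrices numerically. Since then, building on Ref. [10], the eigenvalue density of an asymmetric Gaussian matrix conditioned only on stability has been found exactly [11–13]. Those results concern eigenvalues alone, and do not determine the dynamics.

Here we determine the dynamics of the activity-constrained ensemble with complex asymmetric connections, in the limit of large dynamic range. The outcome differs qualitatively from the symmetric case. A continuum of weakly damped oscillations shares the activity according to a simple exact law, and correlations decay algebraically throughout the supercritical phase.

## II. Setup

We consider $N$ units with activities $z_i$ obeying

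$$\dot z=-Az+\eta(t),\qquad A=1-M,\qquad \langle\eta_i(t)\bar\eta_j(t')\rangle=2\delta_{ij}\delta(t-t').$$

The network is stable if all eigenvalues $\lambda=x+iy$ of $A$ have $x>0$. Its covariance $\Sigma$ then solves $A\Sigma+\Sigma A^*=2$, and its mean-square activity is $\mu=N^{-1}\operatorname{Tr}\Sigma$. With $\|\cdot\|$ the Hilbert–Schmidt norm, the power spectrum and the normalized correlation function are

$$S(\omega)=\frac{\|(A-i\omega)^{-1}\|^2}{\pi N},\qquad R(t)=\frac1\mu\int e^{-i\omega t}S(\omega)\,d\omega,\qquad \mu=\int S\,d\omega .$$

Constraining the activity and the second moments of the connections gives the following maximum entropy distribution on stable complex matrices:

$$P(A)\propto e^{-NU(A)-N\xi\operatorname{Tr}\Sigma},\qquad U=\frac{\operatorname{Tr}MM^*-\gamma\operatorname{Re}\operatorname{Tr}M^2}{\sigma^2},\qquad \sigma^2=c^2(1-\gamma^2). \tag{1}$$

Here $c$ is the interaction strength and $\gamma\in(-1,1)$ is the correlation between reciprocal connections. The case $\gamma=0$ is the complex version of Eq. (E4) of Ref. [1], and $\gamma\to1$ is the symmetric limit.

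We fix $\gamma$ and any supercritical strength $c>1/(1+\gamma)$. Large dynamic range corresponds to small $\xi$, and we put

$$L=\log(1/\xi).$$

**Limits, and the symbol $o(\cdot)$, refer to $N\to\infty$ followed by $L\to\infty$**, unless stated otherwise. From here on, brackets denote ensemble averages.

### A. Complex vs. real choice of interaction matrix

A complex network $M=M_1+iM_2$ is a real network of $2N$ neurons, arranged in pairs, with connection matrix

$$\begin{pmatrix}M_1&-M_2\\M_2&M_1\end{pmatrix}.$$

Its correlation function is $\operatorname{Re}R(t)$. Our proof uses this structure in an essential way in Appendix E, and we make no claim about unrestricted real matrices.

## III. Time scales for the asymmetric ensemble

### A. The spectral density at the stability threshold

With only stability imposed, the eigenvalue distribution converges to the minimizer $\nu_*$, among probability measures on $x\ge0$, of

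$$E(\nu)=\int V\,d\nu-\iint\log|\lambda-\lambda'|\,d\nu\,d\nu,\qquad V=\frac{(x-1)^2}{c^2(1+\gamma)}+\frac{y^2}{c^2(1-\gamma)} .$$

We quote its form from Ref. [12] (Theorem 1.1 and Lemmas 4.1–4.2; see also Refs. [11, 13]). The measure has compact support. It is the sum of a bounded planar density and a line density $\rho(y)$ on the threshold $x=0$.

To describe $\rho$, let $\alpha\in(0,\pi)$ and $w_0>0$ solve

$$\alpha'=\alpha+\pi\frac{1-\gamma}{1+\gamma},\qquad w_0^2=\frac{\sigma^2}{\pi(\alpha'-\sin\alpha\cos\alpha)},\qquad w_0(\alpha'\cos\alpha-\sin\alpha)=\frac{1-\gamma}{1+\gamma},$$

and set

$$Y(\theta)=w_0\Big[\alpha'\sin\theta+(\cos\theta-\cos\alpha)\log\frac{\sin\frac{\alpha+\theta}2}{\sin\frac{\alpha-\theta}2}\Big].$$

Then

$$\rho(\omega)=\frac{w_0}{\sigma^2}\int_0^\alpha \mathbf 1\big[Y(\theta)>|\omega|\big]\sin\theta\,d\theta . \tag{2}$$

On $[0,\alpha)$, the only critical point of $Y$ is a nondegenerate maximum. Its value $\omega_b$ exceeds $\omega_c=Y(\alpha)>0$. The points $\pm i\omega_c$ are where the planar part of the spectrum leaves the threshold.

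### B. The power spectrum

**Theorem 1.** *Consider the complex ensemble (1) with $|\gamma|<1$ and $c>1/(1+\gamma)$, and let $\kappa=2\pi^4\sigma^2/3$. For every smooth $\psi$ that is bounded together with its derivatives,*

$$\xi L^3\int\psi(\omega)S(\omega)\,d\omega\;\longrightarrow\;2\kappa\int\psi(\omega)\rho(\omega)^3\,d\omega , \tag{3}$$

*both on average and in probability. In particular, in probability and for each fixed $t$,*

$$\xi L^3\mu\to2\kappa\int\rho^3,\qquad R(t)\to R_\infty(t)=\frac{\int\rho(\omega)^3\cos\omega t\,d\omega}{\int\rho(\omega)^3\,d\omega}.$$

The following heuristic explains the cube. In its triangular Schur form, the network is a feedforward chain of modes, and modes of nearby frequency amplify one another enormously. Weakening the links from each mode to its $bN$ nearest neighbors in frequency costs an entropy proportional to $b$ per mode. It also reduces the gain to about $\exp(C\sigma\rho/\sqrt b)$.

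A gain of $e^L$ therefore requires $b\sim\sigma^2\rho^2/L^2$, at a cost $\sigma^2\rho^3/L^2$ per unit frequency. The activity $\xi S(\omega)$ is minus the derivative of this cost with respect to $L$. Appendices A–D compute the optimal cost exactly, and Appendix E justifies the differentiation.

### C. The decay of correlations

**Theorem 2.** *For the same parameters, as $t\to\infty$,*

$$R_\infty(t)=\frac{6\rho(\omega_c)^2}{\sigma^2\int\rho^3}\;\frac{\cos\omega_ct+o(1)}{t^2\log t},\qquad \rho(\omega_c)>0 .$$

The parameters $c$ and $\gamma$ set the frequency and the amplitude of the tail, but not the law of decay.

### D. The response time

The mean delay of the response to a pulse is

$$\tau_{\rm resp}=\frac{\big\langle\int_0^\infty t\,\|e^{-tA}\|^2dt\big\rangle}{\big\langle\int_0^\infty\|e^{-tA}\|^2dt\big\rangle}.$$

**Corollary 3.** *For the same ensemble, with $p=\int\partial_xV\,d\nu_*>0$,*

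$$\tau_{\rm resp}=\Big(\frac{p}{4\kappa\int\rho^3}+o(1)\Big)\log^3\langle\mu\rangle .$$

Theorem 2 and Corollary 3 are proved in Appendix F.

## IV. Discussion

For complex asymmetric connections, one global constraint produces a continuum of slow modes, with no adjustment of the interaction strength. A fraction at least $\int\rho-o(1)$ of the modes has decay rates below $L^{-9/5}$ (Appendix D). Their frequencies fill a band, and Theorem 1 says how the activity is distributed across it.

This slow decay differs from that of a critical symmetric network. The tail oscillates and is integrable, so the limiting correlation function has the finite correlation time $\pi\rho(0)^3/\int\rho^3$. The response time grows as $\log^3\mu$, whereas symmetric supercritical networks reach times of order $\mu^2$ [1].

Theorem 2 concerns the limiting function. We have not determined the range of times over which it describes a network at fixed $\xi$, nor the spectral gap. We expect the cube law to hold for unrestricted real matrices too, but a proof would need a substitute for the complex convexity of Appendix E.

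## Appendix A: The cost of limiting activity at fixed eigenvalues

Constants $C$ are independent of $N$ and $L$. We write $o_N$ for errors that vanish as $N\to\infty$ at fixed $L$. In our order of limits these are smaller than every power of $1/L$, and we usually drop them.

A *profile* is a continuous function $\ell(\omega)$ bounded above and below by positive constants. For a stable $n\times n$ matrix with $n\le CN$, put

$$W_\ell(A)=\frac N\pi\int e^{-L\ell(\omega)}\|(A-i\omega)^{-1}\|^2d\omega ,$$

so that $W_1=N\xi\operatorname{Tr}\Sigma$.

In Schur form $A=D+T$, with $D=\operatorname{diag}(\lambda_i)$ and $T$ strictly upper triangular. For unitarily invariant integrands, $dA=c_n|\Delta(D)|^2dD\,dT$, where $\Delta$ is the Vandermonde determinant. Also $U=\sum_iV(\lambda_i)+\|T\|^2/\sigma^2$. We therefore give the entries of $T$ independent complex Gaussian laws of variance $\sigma^2/N$, as in Refs. [9, 14], and define

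$$F(D,\ell)=-N^{-2}\log\mathbb E\,e^{-W_\ell(D+T)} .$$

Since the Schur form exists for every ordering of the eigenvalues, $F$ is symmetric in them. It is nonnegative and decreasing in $\ell$. Discarding the off-diagonal block of the resolvent gives

$$F(D_1\cup D_2,\ell)\ge F(D_1,\ell)+F(D_2,\ell). \tag{A1}$$

For constant $\ell$, $F$ is invariant under vertical translations and decreases under translations to the right.

A *plan* is a probability law for $T$. Its *cost* is $N^{-2}$ times its entropy relative to the Gaussian law. Its *gain* is

$$g(\omega)=1+\frac{\sigma^2}N\,\mathbb E\|(D+T-i\omega)^{-1}\|^2 .$$

The Gibbs variational principle reads

$$F(D,\ell)=\min_{\rm plans}\Big\{\text{cost}+\frac1{\pi\sigma^2}\int e^{-L\ell}(g-1)\,d\omega\Big\}. \tag{A2}$$

Plans for two lists can be joined by an independent Gaussian off-diagonal block $X$. The resolvent then has off-diagonal block $-G_1XG_2$, where $G_1,G_2$ are the resolvents of the two diagonal blocks. Hence costs add and gains multiply.

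The Gaussian law itself is the *free plan*. It has cost zero and gain

$$g^0=\prod_i(1+w_i),\qquad w_i=\frac{\sigma^2}{N|\lambda_i-i\omega|^2}.$$

Call a plan *tame* if $g\le g^0$.

**Lemma 4.** *The minimizer in (A2) is tame.*

*Proof.* Let $G_k$ be the resolvent of the corner with indices $\ge k$, and let $t_k$ be row $k$ of $T$. Then

$$\|G_k\|^2=\|G_{k+1}\|^2+\frac{1+\|t_kG_{k+1}\|^2}{|\lambda_k-i\omega|^2}. \tag{A3}$$

Condition on everything except the block with rows $\le k$ and columns $>k$. As a function of this block, $W_\ell$ is a constant plus a nonnegative Hermitian form. Under the minimizer, the block is therefore a centered Gaussian with covariance at most $\sigma^2/N$. So $\mathbb E\|t_kG_{k+1}\|^2\le(\sigma^2/N)\,\mathbb E\|G_{k+1}\|^2$, and we iterate (A3). ∎

**From lists to measures.** Suppose that all real parts are at least $L^{-4}$. Then

$$\sup\log g^0\le CL^8,\qquad \int\log g^0\,d\omega\le CL^4, \tag{A4}$$

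so $F$ is bounded at fixed $L$.

Put an eigenvalue $\lambda$ first and integrate out its row using (A3). This gives a factor $e^{-N\theta}\det(1+\Theta)^{-1}$. The number $\theta\le L^4$ and the matrix $\Theta\ge0$ are integrals of $|\lambda-i\omega|^{-2}$ against nonnegative weights independent of $\lambda$. Moving $\lambda$ a distance $h$ changes this kernel by a factor at most $e^{2hL^4}$, and hence changes $F$ by at most $CL^8h/N$. Adding $o(N)$ eigenvalues changes $F$ by $o_N$, by (A1) and by (A2) with their free plan.

Thus, up to $o_N$, $F$ is uniformly continuous in $N^{-1}\sum\delta_{\lambda_i}$ for the Prokhorov metric. For measures $\nu$ on $x\ge L^{-4}$ with bounded mass and second moment, we define $F(\nu,\ell)$ and plans for $\nu$ by discretization. These measures may depend on $N$ and $L$.

Call $\nu$ *$\delta$-cheap* if it has a tame plan with cost at most $\delta/L^2$ and gain at most $e^{\delta L}$. Call it *negligible* if, for every $\delta>0$, it is eventually $\delta$-cheap. When measures are added, their values of $\delta$ add. The free plan shows that $\nu$ is negligible whenever

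$$\sup_\omega\int|\lambda-i\omega|^{-2}d\nu=o(L). \tag{A5}$$

**Lemma 5.** *Let $\nu$ have mass $q$, and let $\nu(y\in I)\le u|I|+q_0$ for all intervals $I$, with $u$ fixed.*

*(a) If $q_0=O(L^{-3/2})$ and $q$ is below a constant depending on $u$ and $\delta$, then $\nu$ is eventually $\delta$-cheap.*

*(b) If $q_0=O(L^{-1})$ and $q=O(L^{-1/2})$, then $\nu$ is negligible.*

*Proof.* Order the eigenvalues by $y$. For $0<b<1$, multiply the variance of $T_{ij}$ by

$$v_{ij}=\min\{1,(|i-j|/bN)^{79}\}.$$

The cost is at most $N^{-2}\sum_{i<j}\log(1/v_{ij})\le Cqb$. Distinct paths in the expansion of the resolvent are orthogonal, so

$$g=1+\sum_{k\ge1}\ \sum_{i_1<\dots<i_k}w_{i_1}\cdots w_{i_k}\,v_{i_1i_2}\cdots v_{i_{k-1}i_k}\le g^0 .$$

Cut the indices into consecutive blocks of length $bN$, and bound by $1$ the factors $v$ that join different blocks. For $k$ indices in one block, the remaining factors have product at most $((k-1)!)^{-79}$, by the arithmetic–geometric mean inequality. A block with $\sum w_i=w$ thus contributes to $g$ a factor at most

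$$1+\sum_{k\ge1}\frac{w^k}{k!\,((k-1)!)^{79}}\le1+w\,e^{80w^{1/80}}\le\exp\big(C\min\{w,w^{1/80}\}\big).$$

Every block has $w\le CL^8$. If $j\ge2+2q_0/b$, the $j$th block on either side of $\omega$ lies at distance at least $jb/2u$, so it has $w\le C_u/(bj^2)$. Summing over blocks,

$$\log g\le C_u\big[b^{-1/2}+(1+q_0/b)L^{1/10}\big].$$

Take $b=(2C_u/\delta L)^2$ for (a), and $b=L^{-7/4}$ for (b). ∎

**Lemma 6.** *Let $I_1,\dots,I_k$ be fixed disjoint compact intervals, let $\nu_j$ be supported in $\{y\in I_j\}$, and let $\nu_0$ be $\delta$-cheap. Suppose that $\ell\ge2\delta$ everywhere and $\ell\ge\ell_j+2\delta$ on $I_j$, with constants $\ell_j>0$. Then*

$$F\Big(\sum_{j\ge0}\nu_j,\ell\Big)\le(1+o(1))\sum_{j\ge1}F(\nu_j,\ell_j)+\frac{\delta+o(1)}{L^2}.$$

*Proof.* Join the optimal plans for $(\nu_j,\ell_j)$, with gains $g_j$, to the cheap plan for $\nu_0$. Choose disjoint neighborhoods $I_j'$ of $I_j$ on which $\ell\ge\ell_j+3\delta/2$. Outside $I_j'$, Lemma 4 gives $g_j\le C$. The joint plan is therefore tame, and

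$$g\le Ce^{\delta L}\Big[1+\sum_j(g_j-1)\mathbf 1_{I_j'}\Big].$$

Use this bound on $\{g^0>2\}$, which has measure at most $CL^4$ by (A4). Elsewhere use $g-1\le2\log g^0$. The integral in (A2) is then at most $CL^4e^{-\delta L}+Ce^{-\delta L/2}\sum_jF(\nu_j,\ell_j)$. ∎

We will also use the following form of Jensen's inequality. If $D$ has independent entries with densities at most $N^2$, then for $h\ge0$,

$$\log\int h\,dD\ge\mathbb E\log h(D)-CN\log N. \tag{A6}$$

To *smear* a measure is to convolve it with the uniform law on a disc of radius $1/N$. A smeared probability measure satisfies this density bound.

## Appendix B: Exact cost for a semicircle

We use the covariance as a coordinate, as in the decomposition of Ref. [15]. The resulting Gaussian integral is a hyperbolic version of the one in Hoppe's two-matrix model [16].

For stable $A$, let $K=\Sigma^{-1}$. The Lyapunov equation says that $K^{1/2}AK^{-1/2}=K+iH$ with $H$ Hermitian. By Lyapunov's theorem, each pair with $\Sigma>0$ and $H$ Hermitian arises exactly once.

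To find the Jacobian, write $A\Sigma=1+iB$ with $B=\Sigma^{1/2}H\Sigma^{1/2}$. Then $(dA)\Sigma=i\,dB-A\,d\Sigma$. Three determinants enter:

- On Hermitian matrices, $X\mapsto AX+XA^*$ has determinant $J=\prod_{i,j}(\lambda_i+\bar\lambda_j)$.
- Right multiplication by $\Sigma$ has real determinant $(\det\Sigma)^{2n}$.
- The map $H\mapsto B$ has determinant $(\det\Sigma)^n$.

With entrywise Lebesgue measures, this gives $dA=2^{-n}J(\det\Sigma)^{-n}d\Sigma\,dH$.

Now diagonalize $\Sigma$, with eigenvalues $e^{a_i}$, and put $d_{ij}=2\sinh\frac{a_i-a_j}2$. Weyl's formula has the same angular constant $c_n$ as Schur's. For unitarily invariant integrands, therefore,

$$\frac{|\Delta|^2}{J}\,dD\,dT=2^{-n}\prod_{i<j}d_{ij}^2\;da\,dH. \tag{B1}$$

In this basis $\|A\|^2=\|K+iH\|^2+\sum_{i<j}d_{ij}^2|H_{ij}|^2$. Taking the Schur form of $K+iH$ then gives

$$\|T\|^2=\sum_{i<j}d_{ij}^2|H_{ij}|^2+2\Gamma,\qquad \Gamma=\|H\|^2-\sum y_i^2=\|K\|^2-\sum x_i^2\ge0. \tag{B2}$$

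Define the Green energy of the half-plane by

$$\mathcal G(\nu)=\iint\log\frac{|\lambda+\bar\lambda'|}{|\lambda-\lambda'|}\,d\nu\,d\nu .$$

Its kernel is nonnegative and superharmonic in each variable.

**Lemma 7.** *Let $\nu$ be supported in a fixed bounded set, with $L^{-3}\le x\le1$. Suppose that its mass $q$ and its moment $Q=\int y^2d\nu$ are bounded above and below. For constant $\ell$,*

$$F(\nu,\ell)+\mathcal G(\nu)\ge\frac{\pi^2\sigma^2q^4}{2Q\ell^2L^2}-o(L^{-2}).$$

*Proof.* Put $n=\lfloor qN\rfloor$ and $m=\pi\sigma^2q^2/(Q\ell L)$. Consider

$$\mathcal I=\int_{0<x_i\le2}\frac{|\Delta|^2}J\exp\Big[-N^2F(D,\ell)-\frac{Nm^2}{2\sigma^2}\sum y_i^2\Big]dD .$$

Sample from the smeared $\nu/q$ in (A6). Smearing lowers $\mathcal G$, so

$$-N^{-2}\log\mathcal I\le F(\nu,\ell)+\mathcal G(\nu)+\frac{m^2Q}{2\sigma^2}. \tag{B3}$$

For the opposite bound, (B2) gives

$$\|T\|^2+\frac{m^2}2\sum y_i^2\ge\sum_{i<j}d_{ij}^2|H_{ij}|^2+\frac{m^2}2\|H\|^2 .$$

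Apply (B1) and integrate over $H$:

$$\mathcal I\le e^{N^2o_N}\int_{\sum e^{-a_i}\le2n}\ \prod_{i<j}\frac{d_{ij}^2}{d_{ij}^2+m^2}\;e^{-W}da,\qquad W=Ne^{-\ell L}\sum e^{a_i}.$$

The integral of $e^{-W/2}$ over this domain is at most $e^{N^2o_N}$. It remains to bound the product times $e^{-W/2}$.

At most $2n/L$ of the $a_i$ lie below $-\log L$. If more than $N/L$ exceed $\ell L+\log L$, then $W\ge N^2$, which is more than enough. Otherwise $n(1-o(1))$ of them lie in an interval of length $\ell L+2\log L$.

Consider the kernel

$$k(a)=\int_{m^2/L^2}^{m^2}\frac{du}{4\sinh^2(a/2)+u},\qquad k(a_i-a_j)\le\log\Big(1+\frac{m^2}{d_{ij}^2}\Big).$$

It is positive definite, because

$$\int\frac{e^{ipa}\,da}{2\cosh a-2\cos\theta}=\frac{\pi\sinh((\pi-\theta)p)}{\sin\theta\,\sinh\pi p}>0 .$$

The same formula gives $\int k=2\pi m(1+o(1))$, of which only $O(m^2)$ comes from $|a|>1$.

Apply the Cauchy–Schwarz inequality for $k$ to the counting measure of the points in the interval and to Lebesgue measure on the unit neighborhood of that interval. The diagonal terms contribute $N^2o_N$, so

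$$\sum_{i<j}k(a_i-a_j)\ge(1-o(1))\frac{\pi mn^2}{\ell L}.$$

Thus $-N^{-2}\log\mathcal I\ge(1-o(1))\pi mq^2/(\ell L)$. Comparing with (B3) proves the lemma. ∎

Write $[f]_\epsilon$ for the measure $f(y)\,dy$ on the line $x=\epsilon$. From now on $\epsilon$ depends only on $L$, with $L^{-3}\le\epsilon=o(L^{-2})$.

The integral of the Green kernel along this line is at most $2\pi\epsilon$. So for bounded, compactly supported $f$, adding $[f]_\epsilon$ to a measure of bounded mass changes $\mathcal G$ by $O(\epsilon)$.

For a semicircle $f(y)=u\sqrt{(1-y^2/y_0^2)_+}$, direct integration gives

$$\frac{\pi^2\sigma^2q^4}{2Q}=\kappa\int f^3. \tag{B4}$$

**Lemma 8.** *For a semicircle $f$ and constant $\ell$, $\;L^2F([f]_\epsilon,\ell)\to\kappa\ell^{-2}\int f^3$.*

*Proof.* Lemma 7 gives the lower bound. For the upper bound, put $L'=\ell L-6\log L$ and $m=\pi\sigma^2q^2/(QL')$. Restrict the $a_i$ to

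$$a_i\in\log N+\frac{L'}n\big[i-\tfrac12,\,i\big].$$

Then $e^{-L'}/N\le K\le1/N$, so $\Gamma\le C/N$. The semigroup of $K+iH$ is contractive, so the squared operator norm of $e^{-tA}$ is at most $e^{L'}$. Consequently

$$W_\ell(A+\epsilon)\le Nn\,e^{L'-\ell L}/\epsilon\le CN^2L^{-3}.$$

As a trial law, take independent Gaussian $H_{ij}$ with variances $\sigma^2/[N(d_{ij}^2+m^2)]$. Since $|d_{ij}|\ge|a_i-a_j|$, the row sums of the variances are at most $\pi q\sigma^2/(mL')+o_N=Q/q+o_N$.

Split the indices into consecutive groups of about $\sqrt N$. Increase the variances within each group, including those on the diagonal, by $O_L(N^{-1/2})$, so that all row sums equal one number $Q/q+o_N$.

A Gaussian Hermitian matrix with equal row sums of variances, and with variances bounded by a negative power of $N$, obeys the semicircle law [17]. Since $\Gamma\le C/N$, the Hoffman–Wielandt inequality transfers this law to the $y_i$. With probability $1-o_N$, the spectrum of $A$ therefore lies in the set $\mathcal D$ of lists that satisfy $e^{-L'}/N\le x_i\le1/N$ and $|y_i|\le N$, and whose counting measure is $o_N$-close to $[f]_0$.

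Since $|\Delta|^2/J\le\prod(2x_i)^{-1}$, Eqs. (B1) and (B2) give, up to factors $e^{N^2o_N}$,

$$e^{-N^2F([f]_\epsilon,\ell)}\ge\int_{\mathcal D}\frac{|\Delta|^2}Je^{-N^2F(D+\epsilon,\ell)}dD\ge e^{-CN^2L^{-3}}\int\mathbf 1_{\mathcal D}\prod_{i<j}\frac{Nd_{ij}^2}{\pi\sigma^2}e^{-Nd_{ij}^2|H_{ij}|^2/\sigma^2}\,da\,dH .$$

Change measure to the trial law. The log likelihood ratio is a sum of independent terms and lies within $N^2o_N$ of its mean with high probability. The diagonal, the $O(N^{3/2})$ pairs within groups, and the volume of the $a_i$ contribute $N^2o_N$. Each remaining pair contributes

$$\log\Big(1+\frac{m^2}{d_{ij}^2}\Big)-\frac{m^2}{d_{ij}^2+m^2},$$

which decreases with $|d_{ij}|$. Hence

$$F([f]_\epsilon,\ell)\le\frac{q^2}{2L'}\int\Big[\log\Big(1+\frac{m^2}{a^2}\Big)-\frac{m^2}{a^2+m^2}\Big]da+\frac C{L^3}=\frac{\pi mq^2}{2L'}+\frac C{L^3}.$$

By (B4), this is the required bound. ∎

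## Appendix C: The cubic law for the cost

**Lemma 9.** *(a) For constants $u,\ell$ and an interval $I$, $\;L^2F([u\mathbf 1_I]_\epsilon,\ell)\to\kappa u^3|I|/\ell^2$.*

*(b) For continuous, compactly supported $f\ge0$, a profile $\ell$, and negligible $\nu_0$,*

$$L^2F([f]_\epsilon+\nu_0,\ell)\le\kappa\int f^3/\ell^2+o(1).$$

*(c) Let $\nu$ be any measure on $\{L^{-3}\le x\le1,\ y\in I\}$ with mass at least $u|I|-o(1)$. For constant $\ell$,*

$$L^2[F(\nu,\ell)+\mathcal G(\nu)]\ge\kappa u^3|I|/\ell^2-o(1).$$

*Proof.* (a) Fix an ultrafilter refining our order of limits, and let $\mathcal F(f,\ell)$ be the limit of $L^2F([f]_\epsilon,\ell)$ along it. For bounded, compactly supported $f$ this is finite, by Lemma 8 and monotonicity. By (A1) and translation invariance, $2^k\mathcal F(u\mathbf 1_{[0,2^{-k}]},\ell)$ decreases with $k$. Its limit $\Pi(u,\ell)$ is nondecreasing in $u$.

For dyadic step functions $f$ and constants $\ell'>\ell$, we claim that

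$$\mathcal F(f,\ell')\le\int\Pi(f(y),\ell)\,dy\le\mathcal F(f,\ell). \tag{C1}$$

The right inequality is (A1). For the left one, cut the support into intervals of length $2^{-k}$ and shrink each slightly. The removed part is $\delta$-cheap by Lemma 5(a). Apply Lemma 6, let $\delta\to0$, and then let $k\to\infty$.

A monotone function has only countably many discontinuities. Approximation from above and below therefore extends (C1) to $f=\sqrt{(v-y^2)_+}$. Lemma 8, with $\ell'\downarrow\ell$, now gives

$$\int_0^v\frac{\Pi(\sqrt w,\ell)-\kappa w^{3/2}/\ell^2}{\sqrt{v-w}}\,dw=0\qquad\text{for all }v>0 .$$

Convolving once more with $v^{-1/2}$ shows that the numerator vanishes almost everywhere. By monotonicity, $\Pi(u,\ell)=\kappa u^3/\ell^2$ for all $u$. This does not depend on the ultrafilter, so (C1) proves (a).

(b) Bound $f$ above and $\ell$ below by step functions. Separate the intervals using Lemma 5(a), and apply Lemma 6 and part (a).

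(c) Center $I$ at zero, and reduce $\nu$ so that its mass tends to $u|I|$. Take $f=u\sqrt{(1-y^2/y_0^2)_+}$ with $y_0$ large, and put $\tilde\nu=\nu+[f\mathbf 1_{I^c}]_{L^{-3}}$.

The limiting mass of $\tilde\nu$ is at least that of $f$, which has order $y_0$. Its second moment exceeds that of $f$, which has order $y_0^3$, by at most a constant. Lemma 7 gives, for $\ell'>\ell$,

$$L^2[F(\tilde\nu,\ell')+\mathcal G(\nu)]\ge\frac\kappa{\ell'^2}\int f^3-\frac C{y_0^2}-o(1).$$

We may assume that $L^2F(\nu,\ell)$ is bounded. The argument for (b), with $\nu$ as one of the pieces in Lemma 6, gives

$$L^2F(\tilde\nu,\ell')\le L^2F(\nu,\ell)+\frac\kappa{\ell^2}\int_{I^c}f^3+o(1).$$

Subtract, let $\ell'\downarrow\ell$, and then let $y_0\to\infty$. ∎

By monotonicity in $\ell$, all three statements persist when the profile is changed by a uniformly $o(1)$ amount.

## Appendix D: Typical eigenvalue configurations

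We allow the slightly more general weight $W_{\ell_0}$ with $\ell_0=1+\chi/L$, where $\chi$ is smooth and bounded together with its derivatives. Equation (1) is the case $\chi=0$. Normalize $dA$ so that the partition function is

$$Z=\int_{x_i>0}e^{-\mathcal H(D)-N^2F(D,\ell_0)}dD,\qquad \mathcal H=N\sum V(\lambda_i)-\log|\Delta|^2 .$$

Put $\Phi=-N^{-2}\log Z$ and $E_*=E(\nu_*)$.

**An upper bound.** If $D$ has independent entries whose average law $\nu$ has bounded second moment, then $\mathbb E\mathcal H\le N^2E(\nu)+CN$. Use (A6) with $\nu_*$ translated by $L^{-3}$ and smeared. Its planar part satisfies (A5), with a bound $C\log L$. Lemma 9(b) therefore gives

$$\Phi\le E_*+\frac{\kappa\int\rho^3+o(1)}{L^2}. \tag{D1}$$

Call $D$ *typical* if $\mathcal H+N^2F\le N^2\Phi+N^{3/2}$. Since $\mathcal H\ge\frac N2\sum V-CN^2$, we have $\int e^{-\mathcal H/N}dD\le e^{CN}$. Splitting off a fraction $1/N$ of the exponent shows that atypical lists have probability at most $e^{-2N}$ for large $N$.

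For typical $D$, let $\nu$ be the smeared counting measure of $D+2L^{-3}$. It has bounded second moment. Smearing lowers the interaction between distinct points, so

$$E(\nu)+F(\nu,\sup\ell_0)\le\Phi+O(L^{-3}). \tag{D2}$$

Let $r=L^{-3/4}$ and $\Omega_h=\{-h<x<r\}$. Let $\nu^h$ be the law of a Brownian motion started from $\nu$ and stopped when it is outside $\Omega_h$.

**Proposition 10.** *Equality holds in (D1). Moreover, there is an $\epsilon$ with $L^{-3}\le\epsilon=o(L^{-2})$ for which the following holds. If $\hat\nu$ is $\nu^\epsilon$ translated by $2\epsilon$, then for each profile $\ell$, uniformly over typical $D$,*

$$E(\nu^\epsilon)+F(\hat\nu,\ell)\le E_*+\frac{\kappa\int\rho^3/\ell^2+o(1)}{L^2}. \tag{D3}$$

*Proof.* We use two standard facts of potential theory [18].

First, let $\nu'$ be a probability measure on $x\ge0$. The excess $e=E(\nu')-E_*$ is the logarithmic energy of $\nu'-\nu_*$, plus the integral of a nonnegative effective potential that grows at infinity. Hence, for a fixed $R_0$ and Lipschitz $\varphi$ vanishing at infinity,

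$$\Big|\int\varphi\,d(\nu'-\nu_*)\Big|\le\sqrt e\,\|\nabla\varphi\|_2,\qquad \nu'(|\lambda|>R_0)\le e. \tag{D4}$$

By (D1) and (D2), $\nu$ has $e\le C/L^2$.

Second, stopping Brownian motion lowers the logarithmic energy by the Green energy $\mathcal G_{\Omega_h}$ of the strip. Since $\nabla^2V=4/\sigma^2$ and the mean exit time is $(x+h)(r-x)$,

$$E(\nu^h)=E(\nu)-\mathcal G_{\Omega_h}(\nu)+\frac2{\sigma^2}\int_{\Omega_h}(x+h)(r-x)\,d\nu. \tag{D5}$$

*Step 1: the lower bound on $\Phi$.* Apply (D4) to $|x|(r-|x|)_+$ times a cutoff in $y$. For $h=0$, the last term in (D5) is then $O(r^3+r^{3/2}/L)=o(L^{-2})$.

Let $\nu_1$ be the restriction of $\nu$ to $x\le r_1=L^{-9/5}$. Test functions $\varphi(y)(1-|x|/r_1)_+$ in (D4) have errors $O(L^{-1/10})$. Therefore $\nu_1(y\in I)\ge\int_I\rho-o(1)$ for each interval $I$. Both $F$ and $\mathcal G$ are superadditive. Applying Lemma 9(c) on finer and finer partitions gives

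$$F(\nu,\sup\ell_0)+\mathcal G(\nu_1)\ge\frac{\kappa\int\rho^3-o(1)}{L^2}.$$

Fix a pole with real part $x'\le r_1$. The difference between the Green kernels of the half-plane and of $\Omega_0$ is bounded and harmonic in $\Omega_0$. It vanishes on $x=0$ and is at most $8x'/r$ on $x=r$, so it is at most $8xx'/r^2$. Thus

$$\mathcal G(\nu_1)\le\mathcal G_{\Omega_0}(\nu)+8L^{-21/10}.$$

Combining these estimates with (D2) and (D5),

$$\Phi\ge E(\nu^0)+\frac{\kappa\int\rho^3-o(1)}{L^2}.$$

Since $E(\nu^0)\ge E_*$, equality holds in (D1).

The argument applies to any choice of typical $D$ for each $N$ and $L$. It therefore also gives, uniformly, $E(\nu^0)-E_*\le\eta^2/L^2$ for some $\eta(L)\to0$ with $\eta\ge1/L$. We set $\epsilon=\eta/L^2$.

The measure $\nu^\epsilon$ is obtained by restarting the Brownian motion from $\nu^0$. By (D5),

$$E(\nu^\epsilon)\le E(\nu^0)+C\epsilon r\le E_*+o(L^{-2}).$$

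By Lemma 9(b), it remains to show that $\hat\nu$ is at most $[\rho]_\epsilon$ plus a negligible measure.

*Step 2: the part far from the threshold.* By (D4), for all $\omega$ and $t>0$,

$$\int\frac{t^2\,d\nu^0}{t^2+|\lambda-i\omega|^2}\le C\Big(t+\frac1L\Big). \tag{D6}$$

The part of $\nu^\epsilon$ in $x\ge r$ consists of the corresponding part of $\nu^0$ and an additional mass at most $\epsilon/r$. For it, the integral in (A5) is at most

$$C\Big(\frac1r+\frac1{Lr^2}+\frac\epsilon{r^3}\Big)=o(L).$$

This part is negligible.

*Step 3: the part on the line.* Let $\beta$ be the part of $\nu^0$ on $x=0$. A subscript $t$ will denote convolution with the Poisson kernel of width $t$. The density of $\nu^\epsilon$ on $x=-\epsilon$ is at most $\beta_\epsilon$.

For $\varphi\in L^2(\mathbb R)$ and $t\le r$, apply (D4) to $\nu^0$ and the function $\varphi_{t+|x|}(y)(1-|x|/r)_+$. Its gradient has norm at most $Ct^{-1/2}\|\varphi\|_2$. The planar part of $\nu_*$ contributes at most $Cr\|\varphi\|_2$. By duality,

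$$\|\beta_t-\rho_t\|_2\le C\Big(r+\frac\eta{L\sqrt t}\Big). \tag{D7}$$

Taking $t=\epsilon$, and using the tail bound in (D4), shows that the excess $f=(\beta_\epsilon-\rho)_+$ has mass $o(1)$.

For any interval $I$ and any $\omega\in I$, the semigroup property and (D6) give

$$\int_If\le2\pi|I|\,\beta_{|I|+\epsilon}(\omega)\le C\Big(|I|+\frac1L\Big). \tag{D8}$$

Divide the line into cells of length $t=L^{-3/2}$. Call a cell heavy if the average $u_j$ of $f$ on it exceeds $4\pi\max\rho$. On a heavy cell, (D8) gives $\beta_{t+\epsilon}-\rho_{t+\epsilon}\ge u_j/4\pi$. Then (D7) gives $\sum_{\rm heavy}tu_j^2\le CL^{-1/2}$.

The heavy cells thus carry mass $O(L^{-1/2})$, and they are negligible by (D8) and Lemma 5(b). The other cells are negligible by Lemma 5(a). ∎

## Appendix E: Derivation of the power spectrum

Proposition 10 gives the free energy to precision $o(L^{-2})$. The activity is a derivative of size $L^{-3}$, so it does not follow directly. We obtain it from convexity, following the method of Ref. [20] for estimating norms of functionals.

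**Berndtsson's theorem** ([19], Theorem 1.1, in dual form). *Let $\Omega$ be a bounded pseudoconvex domain. Let $\phi_s(A)$ be smooth up to the boundary and jointly plurisubharmonic in a complex parameter $s$ and $A\in\Omega$. Give holomorphic functions the norms $\|u\|_s^2=\int_\Omega|u|^2e^{-\phi_s}dA$. If $\Lambda_s$ is a holomorphic family of bounded linear functionals, then $\log\|\Lambda_s\|_s^2$ is subharmonic in $s$.*

The stable matrices are exhausted by the sublevel sets of the plurisubharmonic function $\|A\|^2+\operatorname{Tr}\Sigma$. For compactly supported functionals, the dual norms on these sets decrease to the dual norm on the whole domain, by Montel's theorem. The conclusion therefore holds on the domain of all stable matrices.

*Step 1: a convex function.* Fix a real $\psi$ as in Theorem 1 and a small $s_1>0$. Put $b=(2\epsilon+2L^{-3})/s_1=o(L^{-2})$. For $s=s'+is''$, define

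$$\ell_s(\omega)=1+s'\psi(\omega-bs'')+\frac{\chi(\omega-bs'')-s'^2}L,\qquad \phi_s(A)=NU(A-bs)+W_{\ell_s}(A).$$

The Laplacian of $-L\ell_s(\omega)$ in $s$ is $2-O(Lb^2)>0$. The resolvent is holomorphic, so the integrand of $W_{\ell_s}$ is the exponential of a plurisubharmonic function. Since $U$ is convex, $\phi$ is plurisubharmonic.

Choose a compact, unitarily invariant set $\mathcal T$ of stable matrices with typical spectra and probability at least $1-e^{-N}$. With averages taken in the ensemble at $s=0$, put

$$\Lambda_s(u)=\langle\mathbf 1_{\mathcal T}(A)\,u(A+bs)\rangle,\qquad k(s)=\log\|\Lambda_s\|_s^2,\qquad Z_s=\int e^{-\phi_s}dA .$$

These are defined on a neighborhood of the strip $0\le s'\le s_1$. For real $t$ we have $\phi_{s+it}(A+ibt)=\phi_s(A)$, so $k$ depends only on $s'$. Being subharmonic, it is convex.

The Cauchy–Schwarz inequality and the test function $u=1$ give, respectively,

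$$k(0)\le-\log Z_0,\qquad k(s)\ge-\log Z_s-4e^{-N}. \tag{E1}$$

*Step 2: an upper bound at $s_1$.* Averaging $u$ over unitary conjugations preserves $\Lambda_s(u)$ and does not increase its norm, so we may take $u$ invariant. Conjugation by a diagonal unitary can multiply each $T_{jk}$ by $e^{i(k-j)\theta}$. The mean value property then gives $u(D+T)=u(D)$. Hence

$$\|u\|_{s_1}^2=\int|u(D')|^2e^{-\mathcal H(D'-bs_1)-N^2F(D',\ell_{s_1})}dD'. \tag{E2}$$

Fix a typical $D$. Construct a random list $D'$ by treating the points of $D+bs_1$ independently. Smear each point, run Brownian motion until it is outside $\Omega_\epsilon+2\epsilon$, and smear again. The average law of the resulting points is the smeared $\hat\nu$.

Since $\log|u|$ is subharmonic in each variable,

$$\log|u(D+bs_1)|\le\mathbb E\log|u(D')|.$$

To justify optional stopping, apply the mean value inequality on matrix balls of radius $\epsilon/4$. It shows that $\log|u|$ grows at most quadratically on diagonal matrices with real parts at least $\epsilon/2$.

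Now apply (A6) to (E2), and then (D3). Uniformly in typical $D$,

$$\log|u(D+bs_1)|^2\le\log\|u\|_{s_1}^2+N^2\Big[E_*+\frac{\kappa\int\rho^3(1+s_1\psi)^{-2}+o(1)}{L^2}\Big].$$

The same bound holds for $\log|\Lambda_{s_1}(u)|^2$. With the value of $\Phi$ from Proposition 10, we obtain

$$k(s_1)+\log Z_0\le\frac{N^2}{L^2}\Big[\kappa\int\rho^3\big((1+s_1\psi)^{-2}-1\big)+o(1)\Big]. \tag{E3}$$

*Step 3: the derivative at zero.* Convexity and (E1) give, for $0<s<s_1$,

$$\log\frac{Z_0}{Z_s}\le\frac s{s_1}\big[k(s_1)+\log Z_0\big]+4e^{-N}. \tag{E4}$$

For real $s$, the first two derivatives of $\phi_s$ are bounded by $C_L(N^2+\phi_s)$. Also $Z_s\ge e^{-CN^2}$, by the argument for (D1), and $\int e^{-\phi_s/2}dA\le e^{CN^2}$. So in the ensemble with weight $e^{-\phi_s}$, the second moment of $\phi_s$ is at most $CN^4$. It follows that $|\partial_s^2\log Z_s|\le C_LN^4$.

Take $s=N^{-3}$ in (E4), and use

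$$-N^{-2}\partial_s\log Z_s\big|_{s=0}=-L\xi\int\psi e^{-\chi}\langle S\rangle+O(b).$$

Together with (E3), this gives

$$\xi L^3\int\psi e^{-\chi}\langle S\rangle\ge\frac\kappa{s_1}\int\rho^3\big(1-(1+s_1\psi)^{-2}\big)-o(1).$$

Let $s_1\to0$, and repeat the argument with $-\psi$. We conclude that

$$\xi L^3\int\psi e^{-\chi}\langle S\rangle\to2\kappa\int\psi\rho^3. \tag{E5}$$

For $\chi=0$, this is (3) on average.

*Step 4: concentration.* Let $X=\xi L^3\int\psi S$. For small $\theta$ of either sign, tilting (1) by $e^{-\theta N^2X/L^3}$ corresponds to $e^{-\chi}=1+\theta\psi$. By (E5), the tilted mean satisfies

$$\langle X\rangle_\theta\to2\kappa\int\frac{\psi\rho^3}{1+\theta\psi}.$$

Convexity of the log Laplace transform gives

$$\big\langle e^{-\theta N^2(X-\langle X\rangle_\theta)/L^3}\big\rangle\le1 .$$

For $\theta,\delta>0$, Markov's inequality then places $X$ between $\langle X\rangle_\theta-\delta$ and $\langle X\rangle_{-\theta}+\delta$, with probability at least $1-2e^{-\theta\delta N^2/L^3}$. Letting $\theta,\delta\to0$ proves (3) in probability. The choices $\psi=1$, $\cos\omega t$ and $\sin\omega t$ complete the proof of Theorem 1. ∎

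## Appendix F: The tail of the correlation function and the response time

*Proof of Theorem 2.* The function $Y$ is odd and analytic on $(-\alpha,\alpha)$, with $Y'(0)>0$. By (2), $\rho$ is therefore smooth except at $\pm\omega_c$ and $\pm\omega_b$, and $\rho(\omega_c)>0$.

The maximum of $Y$ is nondegenerate, so near $\omega_b$ the function $\rho^3$ is $(\omega_b-\omega)_+^{3/2}$ times a smooth function. The points $\pm\omega_b$ thus contribute $O(t^{-5/2})$ to its Fourier transform.

Near $\omega_c$, write $\rho(\omega_c+s)=\rho_0(s)-h(s)$, with $\rho_0$ smooth and $h=0$ for $s\le0$. For $s>0$ we have $h=w_0(\cos\theta-\cos\alpha)/\sigma^2$, where $\theta$ is the solution of $Y(\theta)=\omega_c+s$ near $\alpha$. The formula for $Y$ becomes

$$s=\sigma^2h\log(1/h)+h\,a(h),$$

with $a$ analytic at zero.

Let $v=\rho_0^3-(\rho_0-h)^3$, multiplied by a smooth cutoff near $s=0$. Implicit differentiation gives, as $s\downarrow0$,

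$$v'(s)\sim\frac{3\rho(\omega_c)^2}{\sigma^2\log(1/s)},\qquad v''=O\Big(\frac1{s\log^2s}\Big),\qquad v'''=O\Big(\frac1{s^2\log^2s}\Big).$$

Split $\int_0^\infty v''e^{-ist}ds$ at $s=1/t$. Replace the exponential by $1$ on the first piece, and integrate the second piece by parts. The result is $v'(1/t)+O(\log^{-2}t)$.

Since $v(0)=v'(0)=0$, the point $\omega_c$ contributes

$$e^{-i\omega_ct}\,t^{-2}\big[v'(1/t)+O(\log^{-2}t)\big]$$

to the Fourier transform of $\rho^3$. The point $-\omega_c$ contributes the complex conjugate. Dividing the sum by $\int\rho^3$ proves the theorem. ∎

*Proof of Corollary 3.* Extend $e^{-W_1}$ by zero to unstable matrices. Along each line $A+h$, with $h$ real, it is increasing and absolutely continuous. On stable matrices,

$$-\partial_hW_1(A+h)\big|_{h=0}=4N\xi\int_0^\infty t\,\|e^{-tA}\|^2dt .$$

Integration by parts along these lines, together with $N\mu=2\int_0^\infty\|e^{-tA}\|^2dt$, gives the exact identity

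$$2\xi\langle\mu\rangle\,\tau_{\rm resp}=\Big\langle\frac1N\sum_i\partial_xV(\lambda_i)\Big\rangle .$$

By (D4) and the bound on second moments, the right side tends to $p$. This number is positive by Theorem 1.3 of Ref. [12]. Theorem 1 gives $\xi\langle\mu\rangle=(2\kappa\int\rho^3+o(1))/L^3$, and hence also $\log\langle\mu\rangle=(1+o(1))L$. Substituting these two relations proves the corollary. ∎
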